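\documentclass{siamltex}
\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\erank}{{\rm rank}_\varepsilon}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Interlacing of singular values in Krylov approximations to functions of Kronecker sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let ${\cal A}=M_2\otimes I+I\otimes M_1$ be positive definite, with $M_1$ and $M_2$ symmetric, and let ${\rm vec}(X)=f({\cal A}){\rm vec}(b_1b_2^T)$. Projection onto the tensor product of two polynomial Krylov subspaces gives approximations $X_1,X_2,\ldots$ to $X$. We prove that for completely monotonic $f$ the singular values of $X_m$ interlace those of $X_{m+1}$. Hence no iterate has larger numerical rank than $X$, at any absolute tolerance. Among smooth functions bounded at infinity, this property holds for all data only if $f$ or $-f$ is completely monotonic. For Lyapunov equations, every strictly interlacing pair of positive sequences occurs. We also give $n\times n$ Lyapunov equations for which, at a tolerance of order $n^{-2}$, every $X_m$ has numerical rank ${\cal O}(\log^2 n)$, while the $n$th conjugate gradient iterate has numerical rank above $n/6$.
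\end{abstract}

\section{Introduction}
We study Krylov subspace approximations to the matrix $X\in\RR^{n_1\times n_2}$ defined by
\begin{equation}\label{eqn:main}
{\rm vec}(X)=f({\cal A})b,\qquad b={\rm vec}(b_1b_2^T),
\end{equation}
where vec stacks the columns of a matrix and
\begin{equation}\label{eqn:kron}
{\cal A}=M_2\otimes I+I\otimes M_1 .
\end{equation}
Unless stated otherwise, $M_i\in\RR^{n_i\times n_i}$ is symmetric, $b_i\ne0$, $\cal A$ is positive definite, and arithmetic is exact. For $f(x)=1/x$, (\ref{eqn:main}) is a Sylvester equation. Other completely monotonic functions, such as $x^{-1/2}$ and $(1-e^{-x})/x$, occur in fractional diffusion and in exponential integrators on tensor product grids \cite{MR}.

Benzi and Simoncini \cite{BS} proposed to approximate $X$ by a matrix $X_m$ built from the two Krylov subspaces $K_m(M_1,b_1)$ and $K_m(M_2,b_2)$, extending the Galerkin method for Lyapunov equations \cite{Saad,SD}. Error bounds can be found in \cite{BS,Kressner,MR}. A main attraction of the method is its low storage. The storage needed to represent a matrix $Y$ to accuracy $\varepsilon$ is governed by its numerical rank
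$$
\erank(Y)=\#\{j:\ \sigma_j(Y)>\varepsilon\},
$$
where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. This suggests a question: {\em can an iterate $X_m$ be harder to compress than the matrix $X$ that it approximates?} For the standard Krylov method applied to $\cal A$ this does happen. The numerical rank of conjugate gradient iterates is observed to rise well above its final value before it falls \cite{KPT,SH}. The recent paper \cite{LP} bounds this rank by the dimension of a Krylov subspace, and notes that the phenomenon is not yet fully understood.

The available results do not answer the question. The bounds on singular value decay in \cite{BT,MR} apply to both $X$ and $X_m$, but they describe the worst case for given spectral intervals and do not compare the two matrices. Weyl's inequality $\sigma_j(X_m)\le\sigma_j(X)+\|X-X_m\|_2$ says nothing below the level of the current error. The positivity arguments by which Druskin \cite{Druskin} and Frommer \cite{Frommer} proved monotone convergence of the Lanczos method carry over to $X_m$, but they concern entries, and so reach only $\sigma_1$ and the Frobenius norm. Finally, ADI iterates for Lyapunov equations increase in the semidefinite order \cite{LW}, whereas the $X_m$ in general do not (Example~\ref{ex:small}).

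We will show that for every completely monotonic $f$,
\begin{equation}\label{eqn:intro}
\sigma_{j+1}(X_{m+1})\le\sigma_j(X_m)\le\sigma_j(X_{m+1})\le\sigma_j(X),\qquad j,m\ge1 .
\end{equation}
Thus the singular values behave like Ritz values, even though consecutive iterates are not obtained from one another by bordering, and need not be symmetric. We are not aware of an earlier result of this kind, even for Lyapunov equations. The proof rests on an extension of the Gantmacher--Krein interlacing theorem to products of totally nonnegative matrices.

Section~\ref{sec:proj} fixes the notation, and section~\ref{sec:tn} contains the theorem on products. In section~\ref{sec:cm} we prove (\ref{eqn:intro}) and a converse for smooth functions bounded at infinity. There we also treat functions such as $\sqrt x$, and derive computable enclosures for the $\sigma_j(X)$. Section~\ref{sec:inv} is devoted to the inverse: it shows that interlacing is sharp, proves a lower bound for the rank growth of conjugate gradients, and gives counterexamples outside our hypotheses. Section~\ref{sec:con} concludes the paper.

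\section{Approximation by projection}\label{sec:proj}
Let $K_p(M,v)={\rm span}\{v,Mv,\ldots,M^{p-1}v\}$, and let $r_i$ be the largest dimension reached by $K_p(M_i,b_i)$. The Lanczos process gives orthonormal bases $Q_p$ of $K_p(M_1,b_1)$ and $P_q$ of $K_q(M_2,b_2)$, with first columns $b_1/\|b_1\|$ and $b_2/\|b_2\|$, and tridiagonal matrices
$$
T_{1,p}=Q_p^TM_1Q_p,\qquad T_{2,q}=P_q^TM_2P_q .
$$
We choose the signs of the basis vectors so that the sub- and superdiagonal entries are negative. An index $p>r_1$ or $q>r_2$ is read as $r_1$ or $r_2$. The approximation of \cite{BS} is
\begin{equation}\label{eqn:approx}
X_{p,q}=Q_pZ_{p,q}P_q^T,\qquad
{\rm vec}(Z_{p,q})=\|b\|\,f(T_{2,q}\otimes I+I\otimes T_{1,p})\,{\rm vec}(e_1e_1^T).
\end{equation}
The argument of $f$ is a compression of $\cal A$, hence positive definite. We write $X_m=X_{m,m}$ and $Z_m=Z_{m,m}$, so that ${\rm vec}(X_m)$ is the vector $x_m^\otimes$ of \cite{BS}. Note that $X_{r_1,r_2}=X$.

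Singular values, and eigenvalues $\lambda_j$ when they are nonnegative, are listed in nonincreasing order and continued by zeros. In particular $\sigma_j(X_{p,q})=\sigma_j(Z_{p,q})$ for all $j$. A sequence $(t_j)$ {\em interlaces} $(s_j)$ if $s_{j+1}\le t_j\le s_j$ for all $j$.

\section{Exploiting total nonnegativity}\label{sec:tn}
A matrix is {\em totally nonnegative} (TN) if all its minors are nonnegative, and {\em totally positive} (TP) if they are all positive. For a matrix $A$, we denote by $A'$ the result of deleting its last row and last column. We use the following classical facts; see \cite{Ando,GK,Pinkus}.
\begin{enumerate}
\item[(T1)] Products, transposes, submatrices and direct sums of TN matrices are TN. Every TN matrix is a limit of TP matrices.
\item[(T2)] A symmetric positive definite tridiagonal matrix with nonnegative entries is TN.
\item[(T3)] If $A$ is square and TP, then so is $A^\#=DA^{-1}D$, where $D={\rm diag}(1,-1,1,\ldots)$.
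\item[(T4)] (Gantmacher--Krein) A square TN matrix $A$ has real nonnegative eigenvalues, and the eigenvalues of $A'$ interlace them.
\end{enumerate}
The symbol $\oplus$ always denotes a block diagonal sum.

The next theorem extends (T4) by deleting a row and a column from every factor of a product. This can change the product by a matrix of large rank, yet each eigenvalue moves by at most one position. For different extensions of (T4), see \cite{FW,Pinkus98}.

\begin{theorem}\label{th:prod}
Let $A_1,\ldots,A_\ell$ be TN matrices, each with at least two rows and two columns, such that $A_1\cdots A_\ell$ is defined. Then the singular values of $A_1'\cdots A_\ell'$ interlace those of $A_1\cdots A_\ell$. If the product is square, the same holds for the eigenvalues.
\end{theorem}

\begin{proof}
The first assertion follows from the second, applied to $A_1\cdots A_\ell A_\ell^T\cdots A_1^T$. To prove the second, add zero rows on top and zero columns on the left so that all factors are $n\times n$. This preserves total nonnegativity and the nonzero eigenvalues of both products. By (T1) and continuity we may then assume that every $A_i$ is TP. We will use repeatedly that a cyclic permutation of the factors preserves the eigenvalues of a product.

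{\em Step 1.} Let $\Pi=I_{n-1}\oplus0$. If $B$ is TN, then $\lambda_j(\Pi B)=\lambda_j(B')\le\lambda_j(B)$ by (T4). Hence inserting the TN matrix $\Pi$ anywhere in a product of TN matrices does not increase any eigenvalue. Since $\Pi A_1\Pi A_2\cdots\Pi A_\ell\Pi=(A_1'\cdots A_\ell')\oplus0$, we obtain
\begin{equation}\label{eqn:upper}
\lambda_j(A_1'\cdots A_\ell')\le\lambda_j(A_1\cdots A_\ell).
\end{equation}

{\em Step 2.} For a TP matrix $A$ write
$$
A=\begin{bmatrix}A'&u\\ v^T&a\end{bmatrix},\qquad S(A)=A'-uv^T/a .
$$
From $(A^{-1})'=S(A)^{-1}$ we get $(A^\#)'=S(A)^\#$, so $S(A)$ is TP by (T3). Put $S_i=S(A_i)$ and apply (\ref{eqn:upper}) to $A_\ell^\#\cdots A_1^\#$. This gives $\lambda_k((S_1\cdots S_\ell)^{-1})\le\lambda_k((A_1\cdots A_\ell)^{-1})$ for $k\le n-1$. Taking reciprocals, with $k=n-j$,
\begin{equation}\label{eqn:schur}
\lambda_{j+1}(A_1\cdots A_\ell)\le\lambda_j(S_1\cdots S_\ell),\qquad 1\le j\le n-1 .
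\end{equation}

{\em Step 3.} Let $A$ be as in Step 2 and let $B$ be TN of order $n-1$. For $\theta>0$ the matrix $H_\theta=A(B\oplus\theta)$ is TN and $H_\theta'=A'B$. Thus $\lambda_{j+1}(H_\theta)\le\lambda_j(A'B)$ by (T4). As $\theta\to\infty$,
$$
\frac{\det(H_\theta-zI)}{\theta a}\ \longrightarrow\
\frac1a\det\begin{bmatrix}A'B-zI&u\\ v^TB&a\end{bmatrix}=\det(S(A)B-zI)
$$
coefficientwise. So $n-1$ eigenvalues of $H_\theta$ tend to those of $S(A)B$, and the remaining one, being nonnegative, tends to $+\infty$. Therefore
$$
\lambda_j(S(A)B)\le\lambda_j(A'B).
$$
By this inequality we can replace $S_i$ by $A_i'$ in (\ref{eqn:schur}), one factor at a time. The result is $\lambda_{j+1}(A_1\cdots A_\ell)\le\lambda_j(A_1'\cdots A_\ell')$.
\end{proof}

To apply the theorem we factor Krylov matrices by Horner's rule. Factorizations of this type are used in combinatorics to prove total positivity of recursively defined arrays; see, e.g., \cite{CLW}.

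\begin{lemma}\label{lemma:horner}
Let $C=(c_{kl})_{k,l=0}^d$ be TN, and define
$$
\Psi(J_1,J_2)=\sum_{k,l=0}^d c_{kl}\,(J_1^ke_1)(J_2^le_1)^T .
$$
If $J_1,J_2$ are square TN matrices of orders $s,t\ge2$, then there are TN matrices $A_1,\ldots,A_\ell$, each with at least two rows and two columns, such that
$$
\Psi(J_1,J_2)=A_1\cdots A_\ell,\qquad \Psi(J_1',J_2')=A_1'\cdots A_\ell' .
$$
\end{lemma}

\begin{proof}
Every minor of $[e_1,J_i]$ is $0$, $1$, or a minor of $J_i$. Hence $F_k=I_k\oplus[e_1,J_1]$ and $G_k=I_k\oplus[e_1,J_2]$ are TN for $k\ge0$. By induction on $d$,
$$
F_0F_1\cdots F_d=[e_1,J_1e_1,\ldots,J_1^de_1,J_1^{d+1}],
$$
and similarly for the $G_k$. It follows that
$$
\Psi(J_1,J_2)=F_0\cdots F_d\,(C\oplus0_{s\times t})\,G_d^T\cdots G_0^T .
$$
Deleting the last row and column of every factor gives the same formula for $J_1'$ and $J_2'$.
\end{proof}

\section{Completely monotonic functions}\label{sec:cm}
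A function $f\in C^\infty(0,\infty)$ is {\em completely monotonic} if $(-1)^kf^{(k)}\ge0$ for all $k\ge0$. By Bernstein's theorem, these are exactly the Laplace--Stieltjes functions
\begin{equation}\label{eqn:bern}
f(x)=\int_{[0,\infty)}e^{-\tau x}\,{\rm d}\alpha(\tau),\qquad x>0,
\end{equation}
with $\alpha$ a nonnegative measure. The class is closed under products and pointwise limits \cite[Chapter 1]{SSV}.

\subsection{Interlacing of the singular values}
Our main result allows the two subspaces to be enlarged separately or together.

\begin{theorem}\label{th:main}
Let $M_1,M_2$ be symmetric, let $\cal A$ in (\ref{eqn:kron}) be positive definite, and let $f$ be completely monotonic. Let $p,q\ge1$, and let $(\tilde p,\tilde q)$ be one of $(p+1,q)$, $(p,q+1)$, $(p+1,q+1)$. Then the approximations (\ref{eqn:approx}) to (\ref{eqn:main}) satisfy
$$
\sigma_{j+1}(X_{\tilde p,\tilde q})\le\sigma_j(X_{p,q})\le\sigma_j(X_{\tilde p,\tilde q})\le\sigma_j(X),\qquad j\ge1 .
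$$
\end{theorem}

\begin{proof}
We may assume $\|b\|=1$, $\tilde p\le r_1$ and $\tilde q\le r_2$. Fix $c>\max\{\|M_1\|_2,\|M_2\|_2\}$. The matrices $J_{i,k}=cI-T_{i,k}$ are TN by (T2), and $J_{i,k+1}'=J_{i,k}$ for $k<r_i$. For $u,v\ge0$ with $u+v<2c$, expanding the exponential in (\ref{eqn:bern}) gives
\begin{equation}\label{eqn:taylor}
f(2c-u-v)=\sum_{k,l\ge0}c_{kl}u^kv^l,\qquad
c_{kl}=\int\frac{\tau^k}{k!}\,\frac{\tau^l}{l!}\,e^{-2c\tau}\,{\rm d}\alpha(\tau).
\end{equation}
By the integral form of the Cauchy--Binet formula, a minor of $(c_{kl})$ with rows $k_1<\cdots<k_s$ and columns $l_1<\cdots<l_s$ equals
$$
\int_{0\le\tau_1<\cdots<\tau_s}
\det\left[\frac{\tau_i^{k_h}}{k_h!}\right]_{i,h}
\det\left[\frac{\tau_i^{l_h}}{l_h!}\right]_{i,h}\
\prod_{i=1}^s e^{-2c\tau_i}\,{\rm d}\alpha(\tau_i).
$$
Generalized Vandermonde determinants with ordered nonnegative nodes are nonnegative. Thus $(c_{kl})_{k,l=0}^d$ is TN for each $d$. Let $\Psi_d$ be the corresponding map in Lemma~\ref{lemma:horner}.

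Eigenvalues $u$ of $J_{1,p}$ and $v$ of $J_{2,q}$ are positive, and $u+v<2c$ because the argument of $f$ in (\ref{eqn:approx}) is positive definite. Diagonalizing both matrices and using (\ref{eqn:taylor}), we find
$$
Z_{p,q}=\lim_{d\to\infty}\Psi_d(J_{1,p},J_{2,q}),
$$
and likewise for $(\tilde p,\tilde q)$.

Put $J_1=J_{1,p+1}$ if $\tilde p=p+1$, and $J_1=J_{1,p}\oplus0$ if $\tilde p=p$. Define $J_2$ in the same way. Then $\Psi_d(J_1',J_2')$ tends to $Z_{p,q}$, and $\Psi_d(J_1,J_2)$ tends to $Z_{\tilde p,\tilde q}$, possibly with a zero row or column appended. By Lemma~\ref{lemma:horner} and Theorem~\ref{th:prod}, the singular values of these matrices interlace for every $d$, and so they do in the limit. The last inequality follows by repeating the middle one until $X_{r_1,r_2}=X$ is reached.
\end{proof}

Counting the singular values above a threshold answers the question of the introduction.

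\begin{corollary}\label{cor:rank}
Under the hypotheses of Theorem~\ref{th:main}, for all $\varepsilon\ge0$ and $m\ge1$,
$$
\erank(X_m)\le\erank(X_{m+1})\le\min\{\erank(X_m)+1,\ \erank(X)\}.
$$
Moreover, for every $k$ and every unitarily invariant norm, the error of the best rank-$k$ approximation of $X_m$ is at most that of $X$.
\end{corollary}

\begin{example}\label{ex:small}
{\rm Let $f(x)=1/x$, $b_1=b_2=e_1$, and let $M_1=M_2$ be the Jacobi matrix of the Laguerre polynomials,
\begin{equation}\label{eqn:lag}
M=\begin{bmatrix}1&-1&&\\-1&3&-2&\\&-2&5&\ddots\\&&\ddots&\ddots\end{bmatrix}\in\RR^{n\times n}.
\end{equation}
For $n\ge3$ the first three projected equations have the solutions
$$
Z_1=\frac12,\qquad Z_2=\frac1{16}\begin{bmatrix}11&3\\3&1\end{bmatrix},\qquad
Z_3=\frac1{624}\begin{bmatrix}483&171&62\\171&77&30\\62&30&12\end{bmatrix}.
$$
Their singular values are, after rounding,
$$
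(0.5),\qquad(0.739,\ 0.0106),\qquad(0.888,\ 0.0286,\ 0.000135).
$$
None of these matrices is a submatrix of the next, and $Z_2-(Z_1\oplus0)$ is indefinite. So the usual theorems on bordering and on semidefinite updates do not apply.}
\end{example}

\subsection{Necessity of complete monotonicity}
The inequality for $\sigma_1$ alone already forces the hypothesis on $f$.

\begin{theorem}\label{th:conv}
Let $f\in C^\infty(0,\infty)$ be real valued and bounded on $[1,\infty)$. The following are equivalent, where in ii) and iii) $M_1,M_2$ range over the symmetric positive definite matrices of all orders, and $b_1,b_2$ over the nonzero vectors.
\begin{enumerate}
\item[i)] $f$ or $-f$ is completely monotonic.
\item[ii)] The singular values of $X_m$ interlace those of $X_{m+1}$, for all data and all $m$.
\item[iii)] $\|X_m\|_2\le\|X\|_2$ for all data and all $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
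Theorem~\ref{th:main} shows that i) implies ii), and clearly ii) implies iii). Assume iii).

We first note that a nonnegative $g\in C^\infty(0,\infty)$, bounded on $[1,\infty)$, is completely monotonic if $g^{(2m)}\ge0$ for all $m\ge2$. Indeed, suppose $(-1)^kg^{(k)}\ge0$ for some $k\ge2$. Then $(-1)^{k-1}g^{(k-1)}$ is nonincreasing, and if it were negative somewhere, $k-1$ integrations would make $g$ unbounded. Downward induction on $k$ proves the claim.

Fix $m\ge2$ and $x_0>0$. Let $n_2\le2$, $M_2={\rm diag}(y_l)$ with $y_l>0$, and $b_2=(\beta_l)$, and put $u(x)=f(xI+M_2)b_2$. For $h>0$ let $M_1=x_0I+h\,{\rm diag}(0,1,\ldots,m)$, and let $b_1$ be the vector of all ones. Then
$$
X^TX=\sum_{\xi=0}^m u(x_0+h\xi)\,u(x_0+h\xi)^T .
$$
Since $m\ge r_2$, the matrix $X_m^TX_m$ is the value of the $m$-point Gauss rule for this sum over $\xi$; see \cite{GM} for the connection with the Lanczos process. The rule does not depend on $h$. It is exact up to degree $2m-1$, and its error $\gamma$ for $\xi^{2m}$ is positive. By Taylor's formula,
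$$
X^TX-X_m^TX_m=\frac{\gamma h^{2m}}{(2m)!}\,(uu^T)^{(2m)}(x_0)+{\cal O}(h^{2m+1}).
$$
If $z_h$ is a unit dominant eigenvector of $X^TX$, then $z_h^T(X^TX-X_m^TX_m)z_h\ge0$ by iii). Hence any limit point $z$ of $z_h$ as $h\to0$ satisfies
\begin{equation}\label{eqn:deriv}
\big((z^Tu)^2\big)^{(2m)}(x_0)\ge0 .
\end{equation}
Also $X^TX\to(m+1)u(x_0)u(x_0)^T$, so $z$ is parallel to $u(x_0)$ whenever $u(x_0)\neq0$.

Take first $n_2=1$. Then (\ref{eqn:deriv}) shows that $f(\cdot+y)^2$ is completely monotonic for every $y>0$, and so is $f^2$. Unless $f\equiv0$, (\ref{eqn:bern}) shows that $f^2$ is positive, nonincreasing and log-convex. Changing sign if necessary, we may assume $f>0$. Then $(\log f)'$ increases to a limit $-a\le0$. Consequently $F(x)=e^{ax}f(x)$ is nonincreasing, and $f(x+y)/f(y)\to e^{-ax}$ as $y\to\infty$.

Now take $n_2=2$. Given $c_1,c_2>0$, choose $\beta_l^2=c_l/f(x_0+y_l)$. Then $z^Tu(x)$ is a nonzero multiple of $c_1f(x+y_1)+c_2f(x+y_2)$. This function does not depend on $x_0$ or $m$, so its square is completely monotonic by (\ref{eqn:deriv}). Put $c_1=\eta$ and $c_2=1/f(y_2)$, and let $y_1\to0$, $y_2\to\infty$. We find that
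$$
e^{-2ax}\,(1+\eta F(x))^2
$$
is completely monotonic for every $\eta>0$. This function is ${\cal O}(e^{-2ax})$ at infinity, so its measure in (\ref{eqn:bern}) has no mass in $[0,2a)$. Hence $(1+\eta F)^2$ is completely monotonic, which gives $(-1)^k(2F+\eta F^2)^{(k)}\ge0$ for $k\ge1$. Letting $\eta\to0$ shows that $F$ is completely monotonic, and therefore so is $f=e^{-ax}F$.
\end{proof}

\subsection{Functions with a completely monotonic derivative}
The first example in \cite{BS} is $f(x)=\sqrt x$. For this function $\|X_1\|_F^2=b^T{\cal A}b=\|X\|_F^2$, so $\sigma_1(X_1)>\sigma_1(X)$ as soon as $X$ has rank at least two. A shift of the index restores the bound.

\begin{proposition}\label{prop:shift}
Let $M_1,M_2$ be symmetric with $\cal A$ positive definite, and suppose that $f^{(s)}$ or $-f^{(s)}$ is completely monotonic. Then
$$
\sigma_{j+s}(X_{p,q})\le\sigma_j(X)\qquad\mbox{for all }j,p,q\ge1 .
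$$
In particular, $\erank(X_m)\le\erank(X)+1$ for $f(x)=\log x$ and for $f(x)=x^\nu$, $0<\nu<1$.
\end{proposition}

\begin{proof}
We may assume that $(-1)^sf^{(s)}$ has the form (\ref{eqn:bern}). Integrating its Taylor series at $2c$ shows that the expansion in (\ref{eqn:taylor}) still converges absolutely. For $k\ge s$ its coefficients are
$$
c_{kl}=\int\frac{\tau^{k-s}}{k!}\,\frac{\tau^l}{l!}\,e^{-2c\tau}\,{\rm d}\alpha(\tau).
$$
Thus $(c_{kl})$ becomes TN when its rows with $k<s$ are set to zero.

Let $R$ denote the diagonal projector, of any order, that annihilates the first $s$ coordinates. It is TN, and $R'$ is a projector of the same kind. Since $J_1$ is tridiagonal, $RJ_1^ke_1=0$ for $k<s$, so the discarded rows do not contribute to $RZ_{p,q}$. The proof of Theorem~\ref{th:main}, with the additional factor $R$, now shows that $\sigma_j(RZ_{p,q})$ is nondecreasing in $p$ and $q$. As $I-R$ has rank at most $s$,
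$$
\sigma_{j+s}(Z_{p,q})\le\sigma_j(RZ_{p,q})\le\sigma_j(RZ_{r_1,r_2})\le\sigma_j(X),
$$
as claimed.
\end{proof}

\subsection{Enclosures for the singular values}
Since all singular values converge from below, one scalar quadrature error controls all of them.

\begin{proposition}\label{prop:encl}
Under the hypotheses of Theorem~\ref{th:main}, let $m<\min\{r_1,r_2\}$, and let $a_i\le\lambda_{\min}(M_i)$ with $a_1+a_2>0$. Let $\theta_{ik}$ and $w_{ik}$, $0\le k\le m$, be the nodes and weights of the Gauss--Radau rule for $g\mapsto b_i^Tg(M_i)b_i$ with prescribed node $a_i$. Define
$$
\delta_m=\sum_{k,l=0}^m w_{1k}w_{2l}\,f(\theta_{1k}+\theta_{2l})^2-\|Z_m\|_F^2 .
$$
Then the numbers $\sigma_j(X)^2-\sigma_j(Z_m)^2$, $j\ge1$, are nonnegative, and their sum is at most $\delta_m$.
\end{proposition}

\begin{proof}
The numbers are nonnegative by Theorem~\ref{th:main}, and their sum is $\|X\|_F^2-\|Z_m\|_F^2$. If $\beta$ is the measure representing $f^2$ in (\ref{eqn:bern}), then
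$$
\|X\|_F^2=\int\big(b_1^Te^{-\tau M_1}b_1\big)\big(b_2^Te^{-\tau M_2}b_2\big)\,{\rm d}\beta(\tau).
$$
The odd derivatives of $e^{-\tau x}$ are nonpositive, so the Gauss--Radau remainder formula \cite{GM} gives $b_i^Te^{-\tau M_i}b_i\le\sum_kw_{ik}e^{-\tau\theta_{ik}}$. Substituting these bounds completes the proof.
\end{proof}

The number $\delta_m$ is computed from the Lanczos coefficients of the first $m$ steps, with no further products with $M_1$ or $M_2$.

\section{The case of the Lyapunov equation}\label{sec:inv}
Let $f(x)=1/x$, $M_1=M_2=M$ and $b_1=b_2=v$, with $M$ symmetric positive definite. Then $X$ and $X_m$ are positive semidefinite, and with $\Pi_m=Q_mQ_m^T$ they satisfy
\begin{equation}\label{eqn:lyap}
MX+XM=vv^T,\qquad \Pi_mMX_m+X_mM\Pi_m=vv^T .
\end{equation}
The eigenvalues of $X$ are the Hankel singular values of the system $\dot x=-Mx+vu$, $y=v^Tx$. Those of $Z_m$ are the Hankel singular values of its Lanczos (Pad\'e) reduced model of order $m$. By Theorem~\ref{th:main}, the Hankel singular values of consecutive reduced models interlace, and they are lower bounds for those of the full system.

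\subsection{Sharpness of the interlacing inequalities}
Interlacing is the only general constraint linking the singular values of two consecutive iterates.

\begin{theorem}\label{th:sharp}
Let $n\ge2$ and $s_1>t_1>s_2>\cdots>t_{n-1}>s_n>0$. There are a symmetric positive definite $M\in\RR^{n\times n}$ and $v\in\RR^n$ such that $Z_n$ has singular values $s_1,\ldots,s_n$ and $Z_{n-1}$ has singular values $t_1,\ldots,t_{n-1}$.
\end{theorem}

We use balanced realizations, as parametrized in \cite{Ober}. For $w$ in the simplex $\Delta=\{w\in\RR^n: w_i\ge0,\ \sum_iw_i=1\}$, put
$$
v_i=\sqrt{w_i},\qquad M_{ik}=\frac{v_iv_k}{s_i+s_k}.
$$
Suppose all $w_i$ are positive. Then $M$ is a positive definite scaled Cauchy matrix, and $X={\rm diag}(s_1,\ldots,s_n)$. Since $X$ has rank $n$, we have $K_n(M,v)=\RR^n$. Let $\chi_w$ be the monic characteristic polynomial of $Z_{n-1}$, which depends continuously on such $w$. The following lemma is proved in the appendix.

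\begin{lemma}\label{lemma:bdry}
If a sequence of positive vectors $w\in\Delta$ tends to a point $w^*$ with at least one zero entry, then $\chi_w(s_i)\to0$ for every $i$ with $w_i^*>0$.
\end{lemma}

{\em Proof of Theorem~\ref{th:sharp}.} Define
$$
\Phi_i(w)=\frac{\chi_w(s_i)}{\prod_{k\ne i}(s_i-s_k)},\qquad
\phi_i=\frac{\prod_{k}(s_i-t_k)}{\prod_{k\ne i}(s_i-s_k)} .
$$
Strict interlacing gives $\phi_i>0$. By Lagrange interpolation, $\sum_i\Phi_i(w)=\sum_i\phi_i=1$, and it suffices to find a positive $w$ with $\Phi(w)=\phi$.

For $0<\eta<1/n$ let $\Delta_\eta=\{w\in\Delta:w_i\ge\eta\mbox{ for all }i\}$. By Brouwer's theorem, the map sending $w\in\Delta_\eta$ to the point of $\Delta_\eta$ nearest to $w+\Phi(w)-\phi$ has a fixed point $w^\eta$. This point maximizes the linear function $y\mapsto(\Phi(w^\eta)-\phi)^Ty$ over $\Delta_\eta$. Hence
\begin{equation}\label{eqn:kkt}
w_i^\eta>\eta\quad\Longrightarrow\quad
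\Phi_i(w^\eta)-\phi_i=\max_k\big(\Phi_k(w^\eta)-\phi_k\big)\ge0 .
\end{equation}
If for some $\eta$ all entries of $w^\eta$ exceed $\eta$, then the entries of $\Phi(w^\eta)-\phi$ are equal and sum to zero, and we are done. Otherwise $w^\eta$ tends, along a sequence $\eta\to0$, to a point $w^*$ with a zero entry. Choose $i$ with $w_i^*>0$. By (\ref{eqn:kkt}), eventually $\Phi_i(w^\eta)\ge\phi_i>0$, which contradicts Lemma~\ref{lemma:bdry}. \qquad\endproof

\subsection{Comparison with the standard approximation}
Let ${\rm vec}(Y_m)$ be the Galerkin approximation to ${\cal A}^{-1}b$ from $K_m({\cal A},b)$, that is, the $m$th conjugate gradient iterate with zero initial guess. We show that its numerical rank can exceed that of $X$ by more than any fixed power.

\begin{theorem}\label{th:cg}
Let $M$ be the matrix (\ref{eqn:lag}), $v=e_1$, and $1\le m\le n$. Then $1/2\le\|X\|_2\le\pi$, and
\begin{eqnarray}
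\sigma_{j+1}(X_m)\le\sigma_{j+1}(X)&\le&4\pi\exp\left(-\frac{\pi^2j}{\log(16n^2)}\right),\qquad j\ge1,\label{eqn:decay}\\
\sigma_j(Y_m)&>&\frac1{8m(m+1)},\qquad 1\le j\le\frac m6+1 .\label{eqn:plateau}
\end{eqnarray}
Hence, for $\varepsilon=1/(8n(n+1))$, we have $\erank(X_m)\le\erank(X)={\cal O}(\log^2n)$ for all $m$, while $\erank(Y_n)>n/6$.
\end{theorem}

\begin{proof}
Number rows and columns from $0$. Let $Y=(c_{i+l})$ be an $n\times n$ Hankel matrix, and put $u_k=(k+1)c_k$, $u_{-1}=0$. For $k=i+l$, direct multiplication gives
\begin{equation}\label{eqn:hankel}
(MY+YM)_{il}=-u_{k-1}+2u_k-u_{k+1}+nc_{k+1}(\delta_{i,n-1}+\delta_{l,n-1}),
\end{equation}
where $\delta$ is the Kronecker symbol.

For the Hilbert matrix $H$ we have $u_k=1$ for $k\ge0$, so $MH+HM\ge vv^T$ entrywise. The matrix $\cal A$ is positive definite with nonpositive off-diagonal entries, so ${\cal A}^{-1}$ is entrywise nonnegative. Thus $0\le X\le H$ entrywise, and $\|X\|_2\le\|H\|_2\le\pi$ by Hilbert's inequality. Also $\|X\|_2\ge\|X_1\|_2=1/2$.

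Let $E$ denote the lower shift matrix, of any order. From $M=(I-E)\,{\rm diag}(1,\ldots,n)\,(I-E)^T$ we get $\|M\|_2\le4n$ and ${\rm tr}\,M^{-1}=n$. So the spectrum of $M$ lies in $[1/n,4n]$. For a spectrum in $[\lambda_-,\lambda_+]\subset(0,\infty)$, it is shown in \cite{BT} that
$$
\sigma_{j+1}(X)\le4\exp\big(-\pi^2j/\log(4\lambda_+/\lambda_-)\big)\|X\|_2 .
$$
Together with Theorem~\ref{th:main}, this proves (\ref{eqn:decay}).

The last term in (\ref{eqn:hankel}) vanishes if $c_k=0$ for $k\ge n$. By induction, $K_m({\cal A},b)$ therefore consists of the vectorized Hankel matrices with $c_k=0$ for $k\ge m$. Choose
$$
c_k=\max\left\{\frac1{k+1}-\frac1{m+1},\,0\right\}.
$$
Then $u_k=(m-k)/(m+1)$ for $0\le k\le m$, and by (\ref{eqn:hankel}) the residual $MY+YM-vv^T$ vanishes for $i+l<m$. This is the Galerkin condition, so $Y=Y_m$.

Let $r=\lfloor m/6\rfloor+1$. Rows $m-1,m-2,\ldots,m-r$ and columns $0,\ldots,r-1$ of $Y_m$ form the triangular Toeplitz matrix
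$$
L=\sum_{k=0}^{r-1}g_kE^k,\qquad g_k=\frac1{m-k}-\frac1{m+1}.
$$
Here $g_0=1/(m(m+1))$, and the same formula gives $g_{-1}=0$. Hence
$$
(I-E)^2L=g_0I+\sum_{k=1}^{r-1}(g_k-2g_{k-1}+g_{k-2})E^k .
$$
The second differences are positive by convexity. Since $r-1\le m/6$, their sum is
$$
\frac1{(m-r+1)(m-r+2)}-g_0\le\left(\frac{36}{25}-1\right)g_0 .
$$
Therefore $\sigma_r((I-E)^2L)\ge\frac{14}{25}g_0$. Using $\|I-E\|_2\le2$, we conclude that $\sigma_r(Y_m)\ge\sigma_r(L)\ge\frac{7}{50}g_0>g_0/8$, which is (\ref{eqn:plateau}).
\end{proof}

By Weyl's inequality, the excess $\sigma_j(Y_m)-\sigma_j(X)$ is at most the current error. It matters when all iterates are truncated at the final tolerance.

\subsection{The role of the hypotheses}
The following examples, all with $f(x)=1/x$, show that the bound $\sigma_j(X_m)\le\sigma_j(X)$ does not extend to several natural variants of the method.

\begin{example}
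{\rm {\em Extended and block Krylov subspaces.} Let $\widetilde X$ be the Galerkin solution of the Lyapunov equation on a subspace that contains $M^{-1}v$ and has dimension less than ${\rm rank}\,X$. If $Q$ is an orthonormal basis, then
$$
2\,{\rm tr}\,\widetilde X=v^TQ(Q^TMQ)^{-1}Q^Tv=v^TM^{-1}v=2\,{\rm tr}\,X .
$$
Since $\widetilde X$ is semidefinite and has smaller rank than $X$, it follows that $\sigma_j(\widetilde X)>\sigma_j(X)$ for some $j$. This applies to extended Krylov subspaces. If ${\rm rank}\,X\ge3$, then by continuity the same happens in the first step of the block Krylov method for the rank-two right-hand side $vv^T+\eta M^{-1}vv^TM^{-1}$, with $\eta>0$ small.}
\end{example}

\begin{example}
{\rm {\em Nonsymmetric matrices.} For $M_1=\left[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right]$, $b_1=e_1$, $M_2=0\in\RR$ and $b_2=1$, we have $\|X_1\|_2=1$ and $\|X\|_2=1/\sqrt2$.}
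\end{example}

\begin{example}
{\rm {\em More summands.} Consider the Kronecker sum of four copies of $M={\rm diag}(1,\ldots,5)$, with $b=v\otimes v\otimes v\otimes v$. Choose $\theta_i\in(i,i+1)$, $1\le i\le4$, so that the ten sums $\theta_i+\theta_k$, $i\le k$, are distinct. The $\theta_i$ are the Ritz values at step four if $v_k^{-2}=\prod_i(k-\theta_i)\prod_{l\ne k}(k-l)$. Reshape the solution and its approximation with $m=4$ into $25\times25$ matrices. Their ranks are those of Cauchy matrices whose nodes are the pairwise sums of eigenvalues and of Ritz values, respectively. So the solution has rank $9$, and the approximation has rank $10$.}
\end{example}

\section{Conclusions}\label{sec:con}
For a completely monotonic function of a positive definite Kronecker sum of two symmetric matrices, and rank-one data, the singular values of the structured Lanczos approximations interlace and increase to those of the solution. The iterates are therefore at least as compressible as the solution, a property that the standard Krylov approximation can miss by a wide margin. The interlacing inequalities are sharp, and within smooth functions bounded at infinity they characterize complete monotonicity up to sign. We do not know whether the bound survives, up to a constant factor or a shift of the index, for rational Krylov subspaces or for data of higher rank.

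\section*{Appendix}
{\em Proof of Lemma~\ref{lemma:bdry}.} The matrices $Q_{n-1}$ are bounded, and $\|Z_{n-1}\|_2\le s_1$ by Theorem~\ref{th:main}. It therefore suffices to treat a subsequence along which they converge, to $Q^*$ and $Z^*$, say. Stars denote limits throughout, so that $\Pi^*=Q^*(Q^*)^T$ and $X^*=Q^*Z^*(Q^*)^T$.

Let $\Omega=\{i:w_i^*>0\}$, and order the coordinates so that $\Omega$ comes first. Then $M^*=M_\Omega\oplus0$ and $v^*=(v_\Omega^T,0)^T$. The pair $(M_\Omega,v_\Omega)$ is of the same type as $(M,v)$, with positive weights. Hence $M_\Omega$ is positive definite and $K_{|\Omega|}(M_\Omega,v_\Omega)=\RR^{|\Omega|}$. Since $|\Omega|\le n-1$, the vectors $(M^*)^kv^*$, $0\le k\le n-2$, span the range of $M^*$. Each of them is fixed by $\Pi^*$, and so $\Pi^*M^*=M^*=M^*\Pi^*$.

Passing to the limit in the second equation of (\ref{eqn:lyap}) now gives $M^*X^*+X^*M^*=v^*(v^*)^T$. In block form,
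$$
M_\Omega X^*_{11}+X^*_{11}M_\Omega=v_\Omega v_\Omega^T,\qquad M_\Omega X^*_{12}=0 .
$$
Thus $X^*_{11}={\rm diag}(s_i)_{i\in\Omega}$ and $X^*_{12}=0$. Every $s_i$ with $i\in\Omega$ is therefore a nonzero eigenvalue of $X^*$, hence an eigenvalue of $Z^*$, and $\chi_w(s_i)\to\det(s_iI-Z^*)=0$. \qquad\endproof

\end{document}
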